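# Maximal Solutions and Finite Escape Time in a PDE-based Power Tracking Control of TCL Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Zhu and Li state that their closed-loop Fokker–Planck model of a population of thermostatically controlled loads (TCLs) has a global $C^{2,1}$ solution for locally integrable switching fluxes. We show that this statement is false, even for smooth initial data and zero fluxes, and we give a short proof of a corrected version. Suppose that the mass of the loads in the ON state never vanishes. For locally bounded fluxes, a single contraction argument yields a unique maximal continuous solution. This solution is global unless the control becomes unbounded, and it is of class $C^{2,1}$ for compatible Hölder data. If the control is saturated, the solution is global. For fluxes that are only integrable, a weak solution exists for a short time.

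## 1 Introduction

A large population of air conditioners, refrigerators or heaters can follow a prescribed power profile if their common thermostat deadband is moved by feedback. Since the work of Malhamé and Chong [10], such populations have been described by two coupled Fokker–Planck equations. Input–output linearization was applied to this model in [14], and to a moving deadband in [15]. The later paper [13] uses another output and takes the regularity of the solution as an assumption.

The main theorem of [15], its Theorem 1, asserts that the closed loop has a $C^{2,1}$ solution for all $t\ge0$. Its proof smooths the fluxes, solves a sequence of problems by quasilinear parabolic theory, derives $L^1$ estimates, and extracts a subsequence. Uniqueness is proved separately, under an extra condition on the boundary values.

**That theorem cannot be proved at its stated strength, because it is false.** A $C^{2,1}$ solution forces the fluxes to be continuous. More seriously, solutions with smooth data and zero fluxes can cease to exist in finite time. The argument of [15] fails in Step 2, where a uniform bound in the maximum norm is inferred from continuity and a uniform $L^1$ bound. The functions $ne^{-nz}$ show that this inference is invalid.

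We prove the theorem with two corrections: the $C^{2,1}$ conclusion is obtained for Hölder data, and the solution lasts as long as the control stays bounded. The proof first saturates the scalar control. The drift is then bounded in advance, and one contraction gives existence and uniqueness on any time interval. The same map preserves a ball in a Hölder space, which gives regularity. Raising the saturation level finishes the proof. The only PDE theorem used is the Schauder estimate for the heat equation, and the extra uniqueness condition is not needed.

The closest mathematical work concerns cell polarization. The leading part of the closed loop is the boundary Keller–Segel equation of Calvez, Hawkins, Meunier and Voituriez [3], at twice its critical mass; see also [4]. On an interval, blow-up was proved for monotone data in [3] and by Meunier and Souplet [9]. On the half-line, monotonicity was removed in [8]. The local theory of [9] uses the differentiated Neumann heat kernel, as we do, and that paper also notes that blow-up requires an unbounded drift. Our blow-up proof is a moment argument in the tradition of [2,3,9], with a weight chosen to handle both endpoints and an additional bounded drift without monotonicity. The exponentially weighted norm is Bielecki's [1], and truncation and interpolation are standard devices.

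Section 2 recalls the model and Section 3 the control law. Section 4 treats well-posedness and stability, Section 5 gives the counterexamples, and Section 6 concludes. The linear facts and the fixed-point arguments are in the appendices. All references to [15] are to its arXiv version of October 2020.

## 2 Aggregate model of TCL populations

### 2.1 PDE model

The deadband $(\underline x(t),\overline x(t))$ has constant width $\Delta x$ and moves with speed $u=\dot{\underline x}=\dot{\overline x}$. In [15], the densities $w$ and $v$ of the ON and OFF loads satisfy
$$
w_t=(\beta w_x-(\alpha_1-u)w)_x+\delta,\qquad v_t=(\beta v_x-(\alpha_0-u)v)_x-\delta .
$$
Here $\alpha_j=\rho\,(x_e(t)-x-jRP)$, where $1/\rho$ is the thermal time constant and $x_e$ is the ambient temperature. The quantity $\beta w_x-(\alpha_1-2u)w$ equals $\underline\sigma$ at $\underline x$ and $\overline\sigma$ at $\overline x$. The quantity $\beta v_x-(\alpha_0-2u)v$ takes the opposite values.

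### 2.2 Equivalent model on a fixed domain

Put $z=(x-\underline x)/\Delta x$ and $Q_T=(0,1)\times(0,T)$, and keep the letters $w,v,\delta$ for the transformed functions. Set
$$
\nu=\frac{\beta}{(\Delta x)^2},\quad \xi=\frac{\underline x}{\Delta x},\quad U=\frac{u}{\Delta x},\quad g_0=\frac{\underline\sigma}{\Delta x},\quad g_1=\frac{\overline\sigma}{\Delta x},\quad c_j=\frac{\rho(x_e-jRP)}{\Delta x}.
$$
We obtain system (5) of [15]. For $i=0,1$,
$$
\begin{aligned}
w_t&=(\nu w_z-B_1w)_z+\delta, & (\nu w_z-B_1w)(i,t)&=g_i(t),\\
v_t&=(\nu v_z-B_0v)_z-\delta, & (\nu v_z-B_0v)(i,t)&=-g_i(t),\\
\dot\xi&=U, & (w,v,\xi)|_{t=0}&=(w^0,v^0,\xi^0),
\end{aligned}\tag{1}
$$
where
$$
B_j(z,t)=c_j(t)-\rho\,(z+\xi(t))-2U(t).
$$
As in the existence proof of [15], $\delta$ is a given function of $(z,t)$. When $U$ is continuous, the change of variables preserves the class $C^{2,1}$.

We write $X=(w,v,\xi)$ for the state and $X^0$ for its initial value. The state space is $E=C[0,1]^2\times\mathbb R$, with norm $|X|=\max\{\|w\|_\infty,\|v\|_\infty,|\xi|\}$. Integrating (1) shows that the ON mass $\int_0^1w\,dz$ equals
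$$
m(t):=\int_0^1w^0\,dz+\int_0^t\Big(\int_0^1\delta\,dz+g_1-g_0\Big)ds,\tag{2}
$$
which depends only on the data.

## 3 Power tracking control law

With $\hat a=a(\Delta x)^2$, the output and the feedback of [15, (7), (8), (13)] are
$$
y=\frac{\hat aP}{\eta}\int_0^1\Big(z+\xi+\frac{b}{a\Delta x}\Big)w\,dz,
$$
$$
U\int_0^1w\,dz=\nu\big(w(0,t)-w(1,t)\big)+\int_0^1\big(c_1-\rho(z+\xi)+\Delta x\,\dot b\big)w\,dz-\frac{\eta}{\hat aP}\big(\dot y_d-k_0(y-y_d)\big).
$$
By (2), this feedback is $U=G(t,X(t))$, where
$$
G(t,X)=\frac1{m(t)}\Big(\nu\big(w(0)-w(1)\big)+\mu\int_0^1zw\,dz\Big)+\mu\xi+h(t),\tag{3}
$$
$$
\mu=k_0-\rho,\qquad h=c_1+\Delta x\,\dot b+\frac{k_0b}{a\Delta x}-\frac{\eta(\dot y_d+k_0y_d)}{\hat aP\,m}.
$$
Thus $G(t,\cdot)$ is a continuous affine function on $E$.

For $L\in[0,\infty]$ we also consider
$$
U=\operatorname{sat}_LG(t,X(t)),\qquad \operatorname{sat}_Lr=\max\{-L,\min\{r,L\}\}.\tag{4}
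$$
We call (1), (4) the *closed loop* if $L=\infty$, and the *saturated loop* if $L<\infty$.

**Remark 1.** Two conventions of [15] can be read in more than one way, and neither affects our conclusions.

(a) The appendix of [15] treats $\xi$ as a prescribed $C^1$ function and does not impose $\dot\xi=U$. Our proofs cover that reading once $\xi$ is removed from the unknowns.

(b) The feedback in the original variables, [15, (11)], differs from [15, (8)] by a constant factor and by the coefficient of $\dot b$. The proofs of the results in Section 4 apply to both. The two formulas coincide for $\Delta x=1$, a value that all our counterexamples allow.

## 4 Well-posedness and stability in closed loop

### 4.1 Well-posedness

The following hypothesis is in force throughout.

**(H0)** The constants $\beta,\rho,R,P,\eta,k_0,\Delta x$ are positive and $a\neq0$. On $[0,\infty)$, $b$ and $y_d$ are $C^2$ and $x_e$ is continuous. Moreover $w^0,v^0\in C[0,1]$, $\delta\in L^1(Q_T)$ and $g_0,g_1\in L^1(0,T)$ for all $T$, and $m(t)\ne0$ for all $t\geq0$.

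For the model above, (H0) follows from (A1)–(A4) of [15], with the continuity of $x_e$ made explicit. Where indicated, we add one of the following.

**(H1)** The fluxes $\delta,g_0,g_1$ are bounded on bounded time intervals.

**(H2)** For some $\theta\in(0,1)$ and all $T$, we have $\delta\in\mathcal H^\theta(\overline Q_T)$, $\ g_0,g_1,x_e\in C^{(1+\theta)/2}[0,T]$, and $w^0,v^0\in C^{2+\theta}[0,1]$. The boundary conditions in (1) hold at $t=0$, with $U(0)$ given by (4).

The parabolic Hölder spaces $\mathcal H^l$ are recalled in Appendix A. The conditions on $w^0,v^0$ in (H2) are those of [15].

**Definition 1.** A *weak solution* on $[0,T]$ is a function $X$, with $X(t)\in E$ for a.e. $t$, that has the following properties.

- The functions $w,v,B_1w,B_0v$ and $U$ are integrable, and $\xi=\xi^0+\int_0^tU\,ds$.
- With $q=B_1w$, for every $\varphi\in C^2[0,1]$ with $\varphi'(0)=\varphi'(1)=0$ and a.e. $t$,
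$$
\int_0^1 (w(\cdot,t)-w^0)\varphi\,dz=\int_0^t\Big(\int_0^1(\nu w\varphi''+q\varphi'+\delta\varphi)\,dz+g_1\varphi(1)-g_0\varphi(0)\Big)ds .\tag{5}
$$
- The corresponding identity holds for $v$.

The solution is *continuous* if $X\in C([0,T];E)$. It is *classical* if also $w,v\in C^{2,1}(\overline Q_T)$.

Taking $\varphi=1$ gives $\int_0^1w\,dz=m$, so (3) is indeed the feedback of [15]. For $C^{2,1}$ functions, integration by parts shows that (5) holds exactly when the equation, the boundary conditions and the initial condition hold a.e. Our classical solutions are therefore the "distributional solutions" of [15].

**Theorem 1.** *Assume* (H0) *and* (H1). *The closed loop has a unique maximal continuous solution, defined on $[0,T^*)$ with $0<T^*\le\infty$. Moreover:*

(i) *if $T^*<\infty$, then $\limsup_{t\uparrow T^*}|u(t)|=\infty$;*

(ii) *under* (H2), *$w,v\in\mathcal H^{2+\theta}(\overline Q_T)\subset C^{2,1}(\overline Q_T)$ for every $T<T^*$.*

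In particular, under (H2) the conclusion of [15, Theorem 1] holds if and only if the control does not become unbounded in finite time. Theorem 1 follows from the next two results, which are proved together in Appendix B.

**Proposition 1.** *Assume* (H0) *and* (H1), *and let $0\le L<\infty$. The saturated loop has a continuous solution $X_L$ on $[0,\infty)$. Under* (H2), *its densities belong to $\mathcal H^{2+\theta}(\overline Q_T)$ for every $T$.*

**Theorem 2.** *Assume* (H0), *and let $0\le L\le\infty$. Then* (1), (4) *has at most one continuous solution on any interval $[0,T]$.*

Theorem 2 contains [15, Theorem 2], without its hypothesis that the two solutions have the same difference of boundary values.

**Proof of Theorem 1.** Let $T^*$ be the supremum of the $T$ for which the closed loop has a continuous solution on $[0,T]$. If $L>|G(0,X^0)|$, the saturation is inactive along $X_L$ for a short time, so $T^*>0$. By Theorem 2, these solutions fit together into one solution $X$ on $[0,T^*)$.

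Suppose that $T^*<\infty$ and that $|U|\le L-1$ on $[0,T^*)$ for some finite $L$. Then $X$ solves the saturated loop, so $X=X_L$ on $[0,T^*)$. By continuity, $|G(t,X_L(t))|<L$ up to some time beyond $T^*$. Hence $X_L$ solves the closed loop up to that time. This contradiction proves (i).

For (ii), fix $T<T^*$ and take $L\ge\max_{[0,T]}|U|$. Then $X=X_L$ on $[0,T]$, with the same $U(0)$, and Proposition 1 applies. $\square$

The Hölder conditions on the fluxes are necessary for the $\mathcal H^{2+\theta}$ conclusion. Indeed, if $x_e\in C^{(1+\theta)/2}$ and $w\in\mathcal H^{2+\theta}(\overline Q_T)$, then (1), read as a formula for $\delta,g_0,g_1$, gives them that regularity on $[0,T]$.

Under the assumptions of [15] alone, the following remains true. It is proved in Appendix C and is not used elsewhere.

**Proposition 2.** *Under* (H0), *the closed loop has a weak solution on $[0,T]$ for some $T>0$.*

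### 4.2 Stability

As in [15], the $L^1$ estimate comes from smoothing the absolute value. Here this is applied directly to the solution.

**Theorem 3.** *Assume* (H0). *Every classical solution of* (1), (4) *satisfies, on its interval of existence,*
$$
\|w(\cdot,t)\|_1\le\|w^0\|_1+\int_0^t\big(\|\delta(\cdot,s)\|_1+|g_0|+|g_1|\big)ds.\tag{6}
$$
*Suppose also that, in the original variables, $|\iint_\Omega\delta|\le M$, $|\int_I\overline\sigma|\le M'$ and $|\int_I\underline\sigma|\le M'$ for all measurable sets $\Omega$ and $I$. Then, in those variables,*
$$
\|w(\cdot,t)\|_{L^1}\le\|w^0\|_{L^1}+2M+4M' .
$$
*If $w(\cdot,t)\ge0$, then $2M+4M'$ can be replaced by $M+2M'$. The same statements hold for $v$.*

**Proof.** Let $j(r)=\sqrt{r^2+\epsilon^2}$, so that $|j'|\le1$ and $0\le r^2j''(r)\le\epsilon$. For a.e. $t$,
$$
\begin{aligned}
\frac d{dt}\int_0^1j(w)\,dz&=g_1j'(w(1,t))-g_0j'(w(0,t))+\int_0^1\Big(\delta j'(w)+j''(w)(B_1ww_z-\nu w_z^2)\Big)dz\\
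&\le|g_0|+|g_1|+\|\delta(\cdot,t)\|_1+\frac{\epsilon\|B_1\|_\infty^2}{4\nu}.
\end{aligned}
$$
Integrating and letting $\epsilon\to0$ gives (6). Splitting each flux according to its sign gives $\iint|\delta|\le2M$, $\int|\overline\sigma|\le 2M'$ and $\int|\underline\sigma|\le2M'$, which yields the second bound. If $w(\cdot,t)\ge0$, use (2) in place of (6). The proof for $v$ is identical. $\square$

For nonnegative densities this implies the bound of [15, Theorem 4], whose constant is $2M+2M'$. For densities that change sign, that constant is false, as Section 5.3 shows.

## 5 Counterexamples

Initial data in $C_c^\infty(0,1)$ satisfy the compatibility conditions whenever $g_0(0)=g_1(0)=0$, whatever the value of $U(0)$.

### 5.1 Discontinuous fluxes

Take nonnegative, nonzero $w^0,v^0\in C_c^\infty(0,1)$, with $g_0=g_1=0$ and $\delta=\mathbf 1_{\{z<1/2\}}$. Then $m(t)=m(0)+t/2$, and these data satisfy the assumptions of [15]. A classical solution would make $\delta$ equal a.e. to the continuous function $w_t-(\nu w_z-B_1w)_z$. Hence there is none on any time interval.

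### 5.2 Finite escape time

**Theorem 4.** *Fix any constants and functions $b,y_d,x_e$ as in* (H0), *any $\xi^0$, and any $m>0$. Let $\delta=g_0=g_1=0$. There is $\varepsilon>0$ with the following property. If*
$$
w^0\ge0,\qquad\int_0^1w^0dz=m,\qquad J_0:=\frac1m\int_0^1zw^0dz\le\varepsilon,
$$
*and the closed loop has a classical solution on $[0,T]$, then $T\le2J_0$.*

Any nonnegative $w^0\in C_c^\infty(0,\varepsilon)$ of mass $m$, together with any $v^0\in C_c^\infty(0,1)$, therefore contradicts Theorem 1 and Proposition 1 of [15].

**Proof.** By (6) and (2), $\|w(\cdot,t)\|_1\le m=\int_0^1w\,dz$. Hence $p=w/m$ is a probability density. Write
$$
\langle f\rangle=\int_0^1fp\,dz,\qquad D=p(0,t)-p(1,t),\qquad Y=\xi+\langle z\rangle,\qquad T_1=\min\{T,1\}.
$$

*Step 1: the drift.* By (3) and (1),
$$
U=\nu D+\mu Y+h,\qquad \frac d{dt}\langle z\rangle=\nu D+c_1-\rho Y-2U.
$$
Therefore $\dot Y=-k_0Y+c_1-h$. Since $0\le\langle z\rangle\le1$, both $Y$ and $\xi$ are bounded on $[0,T_1]$, independently of $w^0$ and $T$. (If $\xi$ is prescribed, this is immediate.) Consequently
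$$
B_1=-2\nu D+F,\qquad F=c_1-\rho(z+\xi)-2\mu Y-2h,\qquad |F|\le K\ \text{ on }\overline Q_{T_1},
$$
with $K$ independent of $w^0$ and $T$.

*Step 2: a moment.* Let
$$
n=\frac{K+2}\nu,\qquad\psi(z)=\frac{1-e^{-nz}}n+z^3,\qquad V(t)=\langle\psi\rangle .
$$
Then $\psi'>0$, $\psi'(0)=1$, $\psi'(1)>3$, $\psi''(0)=-n$, and $e^{-n}z\le\psi\le2z$. Two integrations by parts give
$$
\dot V=\nu p(0,t)\big(1-2\langle\psi'\rangle\big)+\nu p(1,t)\big(2\langle\psi'\rangle-\psi'(1)\big)+\langle\nu\psi''+F\psi'\rangle .\tag{7}
$$
The smooth functions $\psi'-1$ and $\nu\psi''+K\psi'+2$ vanish at $0$. Their absolute values are therefore at most $C_0\psi$ on $[0,1]$, for some $C_0>0$.

Whenever $V\le1/(2C_0)$, it follows that $\frac12\le\langle\psi'\rangle\le\frac32$. The first two terms of (7) are then nonpositive, and $\dot V\le-2+C_0V\le-1$.

Take $\varepsilon=\min\{1/4,\,1/(5C_0)\}$. Then $V(0)\le2J_0<1/(2C_0)$, so $V$ stays below $1/(2C_0)$ and
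$$
0\le V(T_1)\le2J_0-T_1 .
$$
Thus $T_1\le2J_0<1$, and $T=T_1\le2J_0$. $\square$

The output $y$ is an affine function of $Y$, so it stays bounded up to the escape time. The breakdown of the internal dynamics cannot be seen in the tracking error.

### 5.3 The stability constant

Take $\Delta x=1$, constant $x_e$, $\delta=0$, and $w^0,v^0$ as in Section 5.1. Let $g_0=g_1=\chi_1-\chi_2$, where $\chi_1\in C_c^\infty(0,\tau)$ and $\chi_2\in C_c^\infty(\tau,\tau+\tau')$ are nonnegative with integral $1$. Then $m$ is constant, and the flux hypotheses of [15, Theorem 4] hold for all $M>0$ and $M'>1$.

Proposition 1 with $L=0$ gives a global classical solution with $U=0$, which does not depend on $y_d$. The equation $G(t,X(t))=0$ is a linear first-order ODE for $y_d$ with a $C^1$ right-hand side. Choosing $y_d\in C^2$ to solve it makes $X$ a solution of the closed loop.

Let $\mathbf d$ be the unit point mass at $1$ minus the unit point mass at $0$. By (6), $\|w(\cdot,t)\|_1\le\|w^0\|_1+4$. The test functions in (5) are dense in $C[0,1]$. Hence (5) gives the following weak-$*$ limits of measures:
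$$
w(\cdot,\tau)\to w^0+\mathbf d\quad(\tau\to0),\qquad w(\cdot,\tau+\tau')\to w(\cdot,\tau)-\mathbf d\quad(\tau'\to0,\ \tau\text{ fixed}).
$$
Total variation is lower semicontinuous, so $\|w(\cdot,\tau+\tau')\|_1$ can be made arbitrarily close to $\|w^0\|_1+4$. The coefficient $4$ in Theorem 3 is therefore optimal.

## 6 Concluding remarks

With nonvanishing ON mass and locally bounded fluxes, the closed loop of [15] has a unique continuous solution for as long as its control stays bounded. For every choice of parameters, some smooth initial distributions escape in finite time. A limit on the speed of the deadband restores global existence, in $C^{2,1}$ for compatible Hölder data. We make no claim about tracking while that limit is active.

## Appendix A. Function spaces and the heat equation

**Hölder norms.** Let $[f]_{z,\gamma}$ and $[f]_{t,\gamma}$ be the Hölder seminorms of exponent $\gamma$ in one variable, taken uniformly in the other. The spaces $\mathcal H^l(\overline Q_T)$, written $\mathcal H^{l,l/2}$ in [15], have the norms
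$$
\begin{aligned}
|f|_\theta&=\|f\|_\infty+[f]_{z,\theta}+[f]_{t,\theta/2},\\
|f|_{1+\theta}&=\|f\|_\infty+[f]_{t,(1+\theta)/2}+|f_z|_\theta,\\
|f|_{2+\theta}&=\|f\|_\infty+|f_z|_{1+\theta}+|f_t|_\theta .
\end{aligned}
$$
With $|f|_1:=\|f_z\|_\infty$, the standard interpolation inequality is
$$
|f|_l\le C\,\|f\|_\infty^{1-l/(2+\theta)}\,|f|_{2+\theta}^{\,l/(2+\theta)},\qquad l\in\{\theta,1,1+\theta\},\tag{8}
$$
where $C=C(\theta,T)$; see [6, Ch. 8]. It follows from the one-variable inequality applied in $z$, in $t$, and to $f(\cdot,t)-f(\cdot,s)$.

**Schauder estimate** [7, Ch. IV, Theorem 5.3]. Let $F\in\mathcal H^\theta(\overline Q_T)$, $\gamma_0,\gamma_1\in C^{(1+\theta)/2}[0,T]$ and $f^0\in C^{2+\theta}[0,1]$, with $\nu f^0_z(i)=\gamma_i(0)$. Then the problem
$$
f_t=\nu f_{zz}+F,\qquad\nu f_z(i,t)=\gamma_i(t),\qquad f(\cdot,0)=f^0
$$
has a solution in $\mathcal H^{2+\theta}(\overline Q_T)$, and
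$$
|f|_{2+\theta}\le C(\nu,\theta,T)\Big(|F|_\theta+\sum_i\|\gamma_i\|_{C^{(1+\theta)/2}}+\|f^0\|_{C^{2+\theta}}\Big).\tag{9}
$$

**Heat kernel.** With $\Gamma_t(z)=(4\pi\nu t)^{-1/2}e^{-z^2/(4\nu t)}$, the Neumann kernel of $(0,1)$ is
$$
N_t(z,\zeta)=\sum_{k\in\mathbb Z}\big(\Gamma_t(z-\zeta+2k)+\Gamma_t(z+\zeta+2k)\big).
$$
For $t\le T$, with integrals taken in either variable,
$$
0\le N_t\le Ct^{-1/2},\quad|\partial_\zeta N_t|\le Ct^{-1},\quad\int_0^1N_t=1,\quad\int_0^1|\partial_\zeta N_t|\le\int_{\mathbb R}|\Gamma_t'|=\frac1{\sqrt{\pi\nu t}}.\tag{10}
$$
For integrable $w$ and $q$, identity (5) is equivalent to $w=w^*+\mathcal Kq$, where
$$
\mathcal Kq(z,t)=\int_0^t\!\!\int_0^1\partial_\zeta N_{t-s}(z,\zeta)\,q(\zeta,s)\,d\zeta\,ds,
$$
$$
w^*(z,t)=\int_0^1N_t(z,\zeta)w^0(\zeta)\,d\zeta+\int_0^t\Big(\int_0^1N_{t-s}(z,\zeta)\delta(\zeta,s)\,d\zeta+N_{t-s}(z,1)g_1(s)-N_{t-s}(z,0)g_0(s)\Big)ds .
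$$
Indeed, for $\varphi=\cos k\pi z$, (5) is a scalar linear ODE whose solution is the corresponding cosine coefficient of $w^*+\mathcal Kq$. By Fejér's theorem, these cosines span a $C^2$-dense subspace of the test functions. Define $v^*$ in the same way from $v^0,-\delta,-g_0,-g_1$.

If $q,\delta,g_0,g_1$ are bounded, then by (10) the range $t-s<\epsilon$ contributes $O(\sqrt\epsilon)$ to the time integrals, uniformly on $\overline Q_T$. Hence $\mathcal Kq,w^*,v^*$ are continuous on $\overline Q_T$, with initial values $0,w^0,v^0$.

Finally, put $\|q\|_{(\lambda)}=\sup_{t\le T}e^{-\lambda t}\|q(\cdot,t)\|_\infty$, and define $\|X\|_{(\lambda)}$ likewise. Since $\int_0^\infty e^{-\lambda s}(\pi\nu s)^{-1/2}ds=(\nu\lambda)^{-1/2}$,
$$
\|\mathcal Kq\|_{(\lambda)}\le(\nu\lambda)^{-1/2}\|q\|_{(\lambda)}.\tag{11}
$$

## Appendix B. Proof of Theorem 2 and Proposition 1

Fix $T>0$. By Appendix A, the continuous solutions on $[0,T]$ are the continuous fixed points of
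$$
\Phi(X)=\Big(w^*+\mathcal K(B_1w),\ \ v^*+\mathcal K(B_0v),\ \ \xi^0+\int_0^tU\,ds\Big),
$$
where $U$ and $B_j$ are computed from $X$ through (4).

**Step 1: contraction and uniqueness.** The function $G(t,\cdot)$ is affine and $\operatorname{sat}_L$ is $1$-Lipschitz. Hence $X\mapsto(B_1w,B_0v,U)$ is Lipschitz on each ball $\{|X|\le r\}$ of $E$, with a constant $C_r$ independent of $t\in[0,T]$. For two paths in this ball, (11) gives
$$
\|\Phi(X)-\Phi(X')\|_{(\lambda)}\le C_r\max\{(\nu\lambda)^{-1/2},\lambda^{-1}\}\,\|X-X'\|_{(\lambda)}\le\tfrac12\|X-X'\|_{(\lambda)}\tag{12}
$$
once $\lambda$ is large. The terms $w^*,v^*$ cancel, so only (H0) is needed. Any two continuous solutions lie in a common ball, and therefore they coincide. This proves Theorem 2.

**Step 2: existence.** Assume (H1) and $L<\infty$. Put
$$
\bar B=\max_j\|c_j\|_\infty+\rho(1+|\xi^0|+LT)+2L,\qquad\omega=\frac{4\bar B^2}\nu,\qquad r_0=2\max\{\|w^*\|_\infty,\|v^*\|_\infty\}.
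$$
Let $\mathcal S$ be the set of $X\in C([0,T];E)$ such that
$$
X(0)=X^0,\qquad \xi\text{ is }L\text{-Lipschitz},\qquad\|w\|_{(\omega)}\le r_0,\qquad\|v\|_{(\omega)}\le r_0 .
$$
This set is closed and bounded, and it contains the constant path $X^0$. On $\mathcal S$ we have $|U|\le L$ and $|B_j|\le\bar B$. By (11),
$$
\|w^*+\mathcal K(B_1w)\|_{(\omega)}\le\frac{r_0}2+\frac{\bar B\,r_0}{\sqrt{\nu\omega}}=r_0,
$$
and likewise for $v$. Thus $\Phi(\mathcal S)\subset\mathcal S$. By (12), the iterates $\Phi^k(X^0)$ converge uniformly to a fixed point. Since $T$ is arbitrary, Theorem 2 joins these fixed points into a solution on $[0,\infty)$.

**Step 3: regularity.** Assume (H2), and set $\mathcal M(X)=1+|w|_{2+\theta}+|v|_{2+\theta}$. Let $X\in\mathcal S$ have $\mathcal M(X)<\infty$, and put $\Lambda=\mathcal M(X)^{1/(2+\theta)}\geq 1$. The constants below do not depend on $X$.

Since $\mathcal S$ is bounded, (8) gives $|w|_l\le C\Lambda^l$ for $l=\theta,1,1+\theta$. The functions $1/m$, $\xi$ and $\operatorname{sat}_L$ are Lipschitz, and $c_j,h\in C^{(1+\theta)/2}$. Hence (3) and (4) give
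$$
[B_j]_{t,l/2}\le C\big(1+[w]_{t,l/2}\big)\le C\Lambda^l,\qquad l=\theta,\ 1+\theta .
$$
For $q=B_1w$ we have $q_z=B_1w_z-\rho w$, so
$$
\begin{aligned}
\|q\|_\infty+\|q_z\|_\infty+[q_z]_{z,\theta}&\le C|w|_{1+\theta},\\
[q]_{t,(1+\theta)/2}&\le\bar B\,[w]_{t,(1+\theta)/2}+[B_1]_{t,(1+\theta)/2}\|w\|_\infty,\\
[q_z]_{t,\theta/2}&\le\bar B\,[w_z]_{t,\theta/2}+[B_1]_{t,\theta/2}\|w_z\|_\infty+\rho\,[w]_{t,\theta/2}.
\end{aligned}
$$
Therefore $|q|_{1+\theta}\le C\Lambda^{1+\theta}$.

Apply (9) with $F=\delta-q_z$, $\gamma_i=g_i+q(i,\cdot)$ and $f^0=w^0$. The compatibility condition is the one in (H2), because $X(0)=X^0$. The resulting function satisfies (5), so it equals $w^*+\mathcal Kq$. The same argument applies to $v$, and we obtain
$$
\mathcal M(\Phi(X))\le C_1\,\mathcal M(X)^{(1+\theta)/(2+\theta)} .
$$
The exponent is less than $1$. By induction,
$$
\mathcal M(\Phi^k(X^0))\le\max\{\mathcal M(X^0),\,C_1^{2+\theta}\}\qquad\text{for all }k.
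$$
Closed balls of $\mathcal H^{2+\theta}(\overline Q_T)$ are closed under uniform convergence, by the Arzelà–Ascoli theorem. The fixed point therefore satisfies the same bound. $\square$

## Appendix C. Proof of Proposition 2

We use the map $\Phi$ with $L=\infty$ in a space with two norms, in the manner of Kato [5]. For $1<p<\infty$, the weak Lebesgue space $L^{p,\infty}$ is normable, and so $L^1*L^{p,\infty}\subset L^{p,\infty}$. We also use $L^{2,\infty}\cdot L^{4,\infty}\subset L^{4/3,\infty}$ and O'Neil's inequality [12] (see also [11, (1.1)]):
$$
\|f*g\|_{L^{r,\infty}}\le C\|f\|_{L^{p_1,\infty}}\|g\|_{L^{p_2,\infty}},\qquad\frac1{p_1}+\frac1{p_2}=1+\frac1r,\quad1<p_1,p_2,r<\infty .
$$

For $T\le1$, let $\mathcal Z$ be the Banach space of measurable $X:(0,T)\to E$ with finite norm
$$
\|X\|_{\mathcal Z}=\big\|\,|X(t)|\,\big\|_{L^{2,\infty}(0,T)}+\big\|\,\|w(t)\|_2+\|v(t)\|_2\,\big\|_{L^{4,\infty}(0,T)} .
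$$
The constants below do not depend on $T\le 1$. By (10), the Cauchy–Schwarz inequality and Schur's test,
$$
\|\mathcal Kq(t)\|_\infty\le C\int_0^t\frac{\|q(s)\|_2}{(t-s)^{3/4}}\,ds,\qquad\|\mathcal Kq(t)\|_2\le C\int_0^t\frac{\|q(s)\|_2}{(t-s)^{1/2}}\,ds .
$$
Since $t^{-3/4}\in L^{4/3,\infty}$ and $t^{-1/2}\in L^{2,\infty}$, it follows that
$$
\|\mathcal K(Bw)\|_{L^{2,\infty}_tL^\infty_z}+\|\mathcal K(Bw)\|_{L^{4,\infty}_tL^2_z}\le C\|B\|_{L^{2,\infty}_tL^\infty_z}\|w\|_{L^{4,\infty}_tL^2_z}.\tag{13}
$$

Because $G$ is affine, we can write $\Phi(X)=X^*+\mathcal LX+\mathcal B(X,X)$. Here $X^*=(w^*,v^*,\xi^0+\int_0^th\,ds)$, the map $\mathcal L$ is linear, and $\mathcal B$ is bilinear. On $(0,T)$, each of the inclusions $L^\infty\subset L^{2,\infty}\subset L^1$ has norm at most $CT^{1/2}$. Together with (13), this gives $\|\mathcal L\|\le CT^{1/2}$ and $\|\mathcal B\|\le C$.

By (10), $\|N_t(\cdot,\zeta)\|_\infty\le Ct^{-1/2}$ and $\|N_t(\cdot,\zeta)\|_2\le Ct^{-1/4}$. Hence
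$$
\|X^*\|_{\mathcal Z}\le C\big(T^{1/4}+\|\delta\|_{L^1(Q_T)}+\|g_0\|_{L^1(0,T)}+\|g_1\|_{L^1(0,T)}\big)\to0\qquad(T\to0).
$$
These bounds also show that the time integrals defining $\Phi(X)$ converge in $E$ for a.e. $t$.

Choose $r>0$ small, and then $T$ small. Then $\Phi$ is a contraction of the closed ball of radius $r$ in $\mathcal Z$ into itself. For its fixed point, $U\in L^{2,\infty}$ and $B_1w,B_0v\in L^{4/3,\infty}_tL^2_z$, so these functions are integrable. By Appendix A, the fixed point is a weak solution. $\square$
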